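# Specification Testing and Noise Level Estimation for Regression Models without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric tests of a regression model lose power as the regression function becomes rougher or the covariate dimension grows. We ask whether a parametric model for the noise, taken independent of the covariate, removes this loss. For a parametric null model, and noise with unbounded support, known shape and unknown scale, we prove a dichotomy. A test based on the residual density detects all uniformly bounded measurable deviations of $L^2$ size at least $Cn^{-1/4}$, in any dimension, unless the noise is self-decomposable with bounded jumps. In that exceptional case, which includes the normal law, and for nonatomic covariates, no polynomial rate is valid for all bounds on the deviation. We also prove an all-or-nothing law for unbounded deviations, and find the exact local maximin power for linear null models and smooth, rigid noise families. Finally, we estimate the noise level when the regression function is only known to be bounded. For Student $t$ noise with known degrees of freedom $\nu>2$ and a nonatomic covariate, the minimax relative mean squared error is asymptotic to $B(1/2,\nu/2)\{(2/\pi)\log\log n\}^{\nu}/(2\nu n)$.

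**JEL Codes:** C12; C14.

**Keywords:** Curse of dimensionality; Minimax testing; Self-decomposability; Specification testing; Variance estimation.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=\mu(X)+e,\qquad \mathbb E(e)=0, \tag{1}$$

and $e$ is independent of $X$. The covariate takes values in an arbitrary measurable space. We wish to test

$$H_0:\ \mu=\mu_\beta\ \text{ for some }\beta\in\Omega. \tag{2}$$

Zhao and Hernandez-Bejarano (2026) propose to leave $\mu$ unspecified and to model the noise parametrically, with the normal and Student $t$ laws as leading examples. They build a density-based test of (2), derive its null distribution for a scalar covariate and a twice differentiable $\mu$, and study its power by simulation. This leaves open what a parametric noise model is worth for testing. We adopt their premise in the following form.

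**Assumption 1.** The noise has mean zero, density $f_\theta$, law $F_\theta$ and characteristic function $\phi_\theta$, for an unknown $\theta$ in a compact convex set $\Theta\subset\mathbb R^q$. The gradient $\dot\phi_\theta(t)=\partial\phi_\theta(t)/\partial\theta$ exists and is jointly continuous in $(\theta,t)$.

Uniform power guarantees usually rest on smoothness. For alternatives of smoothness $s\ge d/4$ in dimension $d$, the optimal separation rate is $n^{-2s/(4s+d)}$ [Guerre and Lavergne (2002)]; see Sang et al. (2026) for recent kernel-based tests. With normal noise of known variance, the rate $n^{-1/4}$ needs no smoothness [Baraud (2002)]. This fails when the variance is unknown, because a rough $\mu$ can imitate additional normal noise [Baraud (2004); Carpentier and Verzelen (2019)].

The first aim of this paper is to determine which noise laws can be imitated in this way. Let $K$ be the standard normal density. We compare a kernel estimate of the residual density with its parametric counterpart:

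$$S_n=\min_{\beta\in\Omega,\,\theta\in\Theta}\ \sup_{z\in\mathbb R}\Big|\frac1n\sum_{i=1}^nK\{z-Y_i+\mu_\beta(X_i)\}-K*F_\theta(z)\Big|. \tag{3}$$

The bandwidth is fixed, as in Anderson et al. (1994). Unlike the residual-based tests of Van Keilegom et al. (2008), the statistic uses no nonparametric estimate of $\mu$. Under a condition on the noise family that we call rigidity, it attains the rate $n^{-1/4}$ against bounded measurable deviations. This is faster than $n^{-2s/(4s+d)}$ whenever $s<d/4$. For scale families we characterize rigidity and show that no test can do without it. The normal law is one of very few exceptions.

The second aim is the exact power. For linear null models and smooth rigid families, we show that the local maximin power at distance of order $n^{-1/4}$ is given by a convex program. The score for neglected heterogeneity [Chesher (1984)] is one point of the convex set involved. The other points account for deviations that are rare but large.

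The third aim is to measure the lack of fit, which requires estimating the noise level when $H_0$ is false. Known minimax rates for the variance deteriorate with $s/d$ [Shen et al. (2020); Aronow and Lopatto (2026)]. For bounded means and normal noise, the minimax squared error is of order $(\log\log n/\log n)^2$ [Kotekal (2024)]. Logarithmic rates also arise in the convolution model of Butucea and Matias (2005). Assuming only that $\mu$ is bounded, we obtain squared error $O(1/n)$ for noise such as Laplace. For Student $t_\nu$ noise with known $\nu>2$, we obtain the exact asymptotic minimax risk, which is of order $(\log\log n)^\nu/n$.

Several tools come from earlier work. The compactness argument in Lemma 1 follows the theory of strong identifiability for finite mixtures [Chen (1995); Ho and Nguyen (2016)]. The link between self-decomposable laws and Lévy exponents is classical [Jurek and Vervaat (1983)]. Moment functions that do not depend on an unknown effect are the subject of Bonhomme (2012) and, to finite order, of Bonhomme et al. (2026). Lower bounds by duality and analytic continuation follow the approach of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

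Section 2 states the results, Section 3 gives examples and limitations, and Appendix A contains the proofs.

## 2 Main results

Fix a level $\alpha\in(0,1)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

### 2.1 A specification test with rate $n^{-1/4}$

**Assumption 2.** The set $\Omega\subset\mathbb R^p$ is compact, and $\sup_x|\mu_\beta(x)-\mu_{\beta'}(x)|\le L|\beta-\beta'|$ for all $\beta,\beta'\in\Omega$.

We measure the distance to the null model by

$$\rho(\mu)^2=\inf_{\beta\in\Omega}\mathbb E\big[\{\mu(X)-\mu_\beta(X)\}^2\wedge1\big].$$

For $0<M\le\infty$, let $\mathcal A(\epsilon,M)$ consist of all measurable $\mu$ with $\rho(\mu)\ge\epsilon$ and $\sup_x|\mu(x)-\mu_\beta(x)|\le M$ for some $\beta\in\Omega$. When $M<\infty$, $\rho$ is equivalent to the $L^2$ distance. The maximin power against a set $\mathcal A$ is

$$\mathrm{Pow}_n(\mathcal A)=\sup\ \inf_{\mu\in\mathcal A,\ \theta\in\Theta}\mathbb P_{\mu,\theta}(\text{reject}),$$

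where the supremum is over all randomized tests of level $\alpha$. These tests may use the law of $X$.

A *Lévy exponent* is a function

$$\Psi(t)=iat+\int k(t,x)\,\Lambda(dx),\qquad k(t,x)=\Big(e^{itx}-1-\frac{itx}{1+x^2}\Big)\frac{1+x^2}{x^2}, \tag{4}$$

where $a\in\mathbb R$, $\Lambda$ is a finite measure, and $k(t,0)=-t^2/2$. The pair $(a,\Lambda)$ is unique, and the functions $e^\Psi$ are exactly the infinitely divisible characteristic functions. We say that $\Psi$, or the corresponding law, has *bounded jumps* if $\Lambda$ has compact support.

**Definition 1.** The noise family is *rigid* if the following hold for all $\theta,\theta'\in\Theta$.

(R1) If $G*F_\theta=F_{\theta'}$ for a compactly supported probability law $G$, then $\theta=\theta'$.

(R2) If $v^T\dot\phi_\theta=\Psi\phi_\theta$ for some $v\in\mathbb R^q$ and a Lévy exponent $\Psi$ with bounded jumps, then $v=0$ and $\Psi=0$.

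The family is *strongly rigid* if (R1) holds for all $G$ and (R2) holds for all $\Psi$.

Condition (R1) says that a change of $\theta$ cannot be imitated by adding an independent variable. Condition (R2) says the same of an infinitesimal change.

**Theorem 1.** *Under Assumptions 1–2, the test that rejects when $S_n>\{\log(2/\alpha)/(2n)\}^{1/2}$ has level $\alpha$ for every $n$. Suppose further that the family is rigid and $M<\infty$, or that it is strongly rigid and $M\le\infty$. Then, for all $\epsilon\ge Cn^{-1/4}$,*

$$\sup_{\mu\in\mathcal A(\epsilon,M),\ \theta\in\Theta}\mathbb P_{\mu,\theta}(\text{accept})\le\exp(-cn\epsilon^4).$$

*The constants $c,C>0$ depend only on the noise family and on $M,L,\Omega,\alpha$. They do not depend on the law or the dimension of $X$.*

The test itself does not use $M$.

### 2.2 A classification of scale families

**Assumption 3.** $e=\sigma\xi$, where $\xi$ has a known density, mean zero and characteristic function $\phi$. The scale $\sigma\in[\sigma_0,\sigma_1]$ is unknown, with $0<\sigma_0<\sigma_1<\infty$.

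This implies Assumption 1. For $0<\gamma<1$, call $\xi$ *$\gamma$-decomposable* if it has the law of $\gamma\xi+Z$ for some $Z$ independent of $\xi$. It is *self-decomposable* if this holds for every $\gamma$. In that case $\xi$ and each $Z$ are infinitely divisible [Sato (1999), Proposition 15.5]. Call $\xi$ *exceptional* if it is self-decomposable and has bounded jumps.

**Theorem 2.** *Suppose that Assumptions 2–3 hold and that the law of $X$ is nonatomic.*

*(i) If $\xi$ is unbounded and not exceptional, the family is rigid. The rate $n^{-1/4}$ is therefore attained for every $M<\infty$.*

*(ii) If $\xi$ is exceptional, then for every $\eta>0$ there is $M<\infty$ such that $\mathrm{Pow}_n\{\mathcal A(n^{-\eta},M)\}\to\alpha$. If $\xi$ is normal, this holds for every $M>0$.*

*(iii) If $\xi$ is not $\gamma$-decomposable for any $\gamma\in[\sigma_0/\sigma_1,1)$, the family is strongly rigid, and the rate $n^{-1/4}$ is attained with $M=\infty$. Otherwise there is $\epsilon>0$ such that $\mathrm{Pow}_n\{\mathcal A(\epsilon,\infty)\}=\alpha$ for all $n$. If $\xi$ is bounded, the last statement holds with a finite $M$.*

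Parts (i) and (ii) settle bounded deviations with unbounded noise. Part (iii) settles the remaining cases, where a test with uniform power exists only if the rate $n^{-1/4}$ is attainable.

The exceptional class is small. An infinitely divisible law with bounded jumps is either normal or satisfies $-\log\mathbb P(|\xi|>x)\asymp x\log x$ [Sato (1999), Theorem 26.1]. Every other unbounded noise law falls under (i).

### 2.3 Exact maximin power

**Assumption 4.** (i) The law of $X$ is nonatomic. (ii) $\mu_\beta=\beta^Tg$, where $g$ is bounded with first coordinate $1$ and $\mathbb E[g(X)g(X)^T]$ is nonsingular. The set $\Omega$ is compact with nonempty interior. (iii) $\sup_\theta\mathbb E_\theta(e^2)<\infty$. (iv) The point $\theta_0$ is interior to $\Theta$, $f=f_{\theta_0}$ is positive, and $(a,\theta)\mapsto f_\theta(\cdot-a)$ is differentiable in quadratic mean at $(0,\theta_0)$. (v) The map $x\mapsto r_x=f(\cdot-x)/f$ is twice continuously differentiable from $\mathbb R$ into $L^2(f)$.

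Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(f)$. Let $\Pi$ be the projection onto the orthogonal complement of the location score $r_0'$ and the scores for $\theta$. Define

$$s_x=\frac{r_x-1-xr_0'}{x^2},\qquad s_0=\frac{r_0''}{2},\qquad \mathcal I_M=\min_\Lambda\Big\|\Pi\int s_x\,\Lambda(dx)\Big\|^2, \tag{5}$$

where $\Lambda$ ranges over probability measures on $[-M,M]$.

Let $\mathcal B(\epsilon,M)$ consist of the functions $\mu_\beta+\Delta$ with $\beta\in\Omega$, $|\Delta|\le M$, $\mathbb E[\Delta(X)g(X)]=0$ and $\mathbb E\Delta(X)^2\ge\epsilon^2$. Fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $\mathrm{Pow}_n^{\rm loc}$ be the maximin power when $|\theta-\theta_0|\le\delta_n$ is imposed under both hypotheses.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold and that the family is rigid. For all $M,\kappa\in(0,\infty)$, we have $0<\mathcal I_M<\infty$ and*

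$$\mathrm{Pow}_n^{\rm loc}\{\mathcal B(\kappa n^{-1/4},M)\}\to\Phi\big(\kappa^2\mathcal I_M^{1/2}-z_\alpha\big).$$

In particular, the rate in Theorem 1 cannot be improved under these assumptions.

### 2.4 Estimating the noise level

Under Assumption 3 and for $0<M<\infty$, define

$$R_n=\inf_{\hat\sigma}\ \sup_{|\mu|\le M,\ \sigma\in[\sigma_0,\sigma_1]}\mathbb E(\hat\sigma/\sigma-1)^2,$$

where $\mu$ is only required to be measurable.

**Theorem 4.** *Suppose that Assumption 3 holds, that $|\phi(t)|\ge c(1+|t|)^{-m}$ for some $c,m>0$, and that $\mathbb E\exp(\lambda|\xi|)=\infty$ for some $\lambda>0$. Then $R_n=O(1/n)$, uniformly in the law of $X$.*

Such bounds carry over to the lack of fit. Let $\mathbb E\xi^4<\infty$, and let $\check\mu$ be a bounded function, for example a model fitted on separate data. Then

$$\frac1n\sum_{i=1}^n\{Y_i-\check\mu(X_i)\}^2-\hat\sigma^2\,\mathbb E\xi^2$$

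estimates $\mathbb E\{\mu(X)-\check\mu(X)\}^2$. With a rate-optimal $\hat\sigma\in[\sigma_0,\sigma_1]$, its mean squared error is $O(1/n+R_n)$.

### 2.5 The special Student $t$ case

Let $\xi=t_\nu/\sqrt\nu$, whose density is

$$f(z)=c_\nu(1+z^2)^{-(\nu+1)/2},\qquad c_\nu=1/B(1/2,\nu/2). \tag{6}$$

**Theorem 5.** *(i) Let $e=\sigma\xi$, with $\theta=(\sigma,\nu)$ unknown in a compact rectangle of $(0,\infty)\times(2,\infty)$. This family is rigid. It satisfies Assumption 1, and Assumption 4(iii)–(v) at every interior point.*

*(ii) Suppose that Assumption 3 holds with $\nu>2$ known, and that the law of $X$ is nonatomic. Then, for every $0<M<\infty$,*

$$R_n\sim\frac{B(1/2,\nu/2)}{2\nu\,n}\Big(\frac2\pi\log\log n\Big)^{\nu}. \tag{7}$$

To interpret (7), put

$$\ell_n=\frac2\pi\log\log n,\qquad p_n=\mathbb P(|\xi|>\ell_n)\sim\frac{2c_\nu}{\nu}\,\ell_n^{-\nu}. \tag{8}$$

Then (7) reads $R_n\sim1/(n\nu^2p_n)$. This is the variance that one would get with $\mu$ known by counting the residuals beyond $\sigma\ell_n$. An unknown bounded $\mu$ thus hides the centre of the noise distribution, but only up to a distance of order $\log\log n$.

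## 3 Examples

Table 1 applies the results to some scale families. The Student $t$ law is self-decomposable [Halgreen (1979)], as are the Laplace and gamma laws, but all three have unbounded jumps.

For the last two rows, note that if $\xi$ is $\gamma$-decomposable, every zero of $\phi(\gamma t)$ is a zero of $\phi(t)$. For the uniform law this forces $1/\gamma$ to be an integer. For the mixture $\frac12N(-a,1)+\frac12N(a,1)$ with $a\ne0$, it forces $1/\gamma$ to be an odd integer.

**Table 1.** Separation rates and noise level risk for a nonatomic covariate. The risk for normal noise is that of Kotekal (2024) in the normal means model.

| Noise | Testing, $M<\infty$ | Testing, $M=\infty$ | Noise level risk |
|---|---|---|---|
| Normal | no polynomial rate | impossible | $\asymp(\log\log n/\log n)^2$ |
| Student $t_\nu$, $\nu>2$ | $O(n^{-1/4})$ | impossible | $\asymp(\log\log n)^\nu/n$ |
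| Laplace, centred gamma | $O(n^{-1/4})$ | impossible | $O(1/n)$ |
| Uniform, $\sigma_1<2\sigma_0$ | $O(n^{-1/4})$ | $O(n^{-1/4})$ | not treated |
| Normal mixture above, $\sigma_1<3\sigma_0$ | $O(n^{-1/4})$ | $O(n^{-1/4})$ | not treated |

The results have three limitations. The test relies on the noise model, so a rejection may also reflect a wrong noise family. The constants in Theorems 1 and 4 come from compactness arguments and are not explicit. Formula (7) is asymptotic in $\log\log n$ and should not be used as a numerical approximation.

## Appendix A Proofs

Positive constants $c,C$ may change from line to line. We write $\hat G$ for the characteristic function of $G$. Two lemmas drive the testing results, one for upper bounds and one for lower bounds.

**Lemma 1.** *Under Assumption 1, let the family be rigid and $M'<\infty$, or strongly rigid and $M'\le\infty$. There is $c>0$ such that, for all laws $G$ on $[-M',M']$ and all $\theta,\theta'\in\Theta$,*

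$$\|K*G*F_\theta-K*F_{\theta'}\|_\infty\ge c\Big\{\int(x^2\wedge1)\,dG+|\theta-\theta'|\Big\}. \tag{9}$$

*Proof.* Suppose not. Since $x^2\wedge1\le2x^2/(1+x^2)$, there are $(G_j,\theta_j,\theta_j')$ for which the left side of (9) is $o(\tau_j)$, where

$$\tau_j=\Big|\int\frac{x}{1+x^2}\,dG_j\Big|+\int\frac{x^2}{1+x^2}\,dG_j+|\theta_j-\theta_j'|>0.$$

We pass to subsequences freely, so that $\theta_j\to\theta$ and $\theta_j'\to\theta'$. As $\tau_j$ is bounded, the densities $K*G_j*F_{\theta_j}$ converge pointwise to the density $K*F_{\theta'}$. By Scheffé's lemma they are tight. Hence $\{G_j\}$ is tight, and a weak limit $G$ satisfies $G*F_\theta=F_{\theta'}$. By (R1), $\theta=\theta'$.

The function $\Psi_j=(\hat G_j-1)/\tau_j$ has the form (4), with

$$a_j=\frac1{\tau_j}\int\frac{x}{1+x^2}\,dG_j,\qquad \Lambda_j(dx)=\frac{x^2}{\tau_j(1+x^2)}\,G_j(dx).$$

With $v_j=(\theta_j'-\theta_j)/\tau_j$, we have $|a_j|+\Lambda_j(\mathbb R)+|v_j|=1$. The $\Psi_j$ are uniformly bounded on compact sets. So Assumption 1 gives, uniformly on compact sets,

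$$(\hat G_j\phi_{\theta_j}-\phi_{\theta_j'})/\tau_j=\Psi_j\phi_\theta-v_j^T\dot\phi_\theta+o(1). \tag{10}$$

Let $w\in C_c^\infty(\mathbb R)$. The Fourier transform of $w(t)e^{t^2/2}$ is integrable. By Parseval's formula, $|\int w\hat H\,dt|\le C_w\|K*H\|_\infty$ for every finite signed measure $H$. Thus the integral of (10) against $w$ tends to zero.

Let $a_j\to a$ and $v_j\to v$, and let $\Lambda_j$ converge weakly on $[-\infty,\infty]$. Denote by $\Lambda$ the restriction of the limit to $\mathbb R$, and by $\lambda_\infty$ its mass at $\pm\infty$. The function $x\mapsto\int w(t)\phi_\theta(t)k(t,x)\,dt$ is continuous. By the Riemann–Lebesgue lemma it tends to $-\int w\phi_\theta$ at $\pm\infty$. Since $w$ is arbitrary,

$$v^T\dot\phi_\theta=(\Psi-\lambda_\infty)\phi_\theta,$$

where $\Psi$ corresponds to $(a,\Lambda)$. Setting $t=0$ gives $\lambda_\infty=0$, so $|a|+\Lambda(\mathbb R)+|v|=1$. As $\Lambda$ is supported on $[-M',M']$, this contradicts (R2). ♢

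**Lemma 2.** *Let the law of $X$ be nonatomic, let $h$ be a bounded measurable vector function, and let $G$ be a law on $[-M,M]$, $M\le\infty$, with finite mean. Fix $n,\beta,\theta$. Let $Q$ be the law of $n$ independent copies of $(X,\mu_\beta(X)+Z+e)$, where $Z\sim G$ is independent of $(X,e)$.*

*Then $Q$ is the total variation limit, as $N\to\infty$, of finite mixtures of the laws of the data under $(\mu_\beta+\Delta,\theta)$. In the $N$th mixture every $\Delta$ satisfies $|\Delta|\le M$, $\mathbb E[h(X)\mid\Delta(X)]=\mathbb Eh(X)$ and $\Delta(X)\sim G_N$. The laws $G_N$ have the same mean as $G$ and converge weakly to $G$.*

*Consequently, under Assumption 2, if $\epsilon^2<\inf_a\int\{(x-a)^2\wedge1\}\,dG$, then for all $\theta,\theta'\in\Theta$,*

$$\mathrm{Pow}_n\{\mathcal A(\epsilon,M)\}\le\alpha+n\,\mathrm{TV}(G*F_\theta,F_{\theta'}). \tag{11}$$

*Proof.* Let $x_k$ be the average of the quantile function of $G$ over $((k-1)/N,k/N)$, and let $G_N$ be the empirical law of $x_1,\dots,x_N$. By Lyapunov's convexity theorem, there is a partition $A_1,\dots,A_N$ with $\mathbb P(X\in A_k)=1/N$ and $\mathbb E[h(X)\mid X\in A_k]=\mathbb Eh(X)$. For a uniformly random permutation $\omega$, put $\Delta=x_{\omega(k)}$ on $A_k$.

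When $X_1,\dots,X_n$ lie in distinct cells, the values $\Delta(X_i)$ form a sample without replacement from $x_1,\dots,x_N$. The mixture is therefore within $n^2/N$ of the version of $Q$ with $G_N$ in place of $G$. Also $G_N*f_\theta\to G*f_\theta$ in $L^1$, by continuity of translation. This proves the first assertion.

For (11), fix $\eta>0$. A finite net of $\Omega$ yields a finite partition on whose cells every $\mu_{\beta'}-\mu_\beta$ oscillates by at most $\eta$. Let $h$ list the indicators of these cells, so that $\Delta(X)$ is independent of the cell. Since $x^2\wedge1$ is 2-Lipschitz,

$$\rho(\mu_\beta+\Delta)^2\ge\inf_a\int\{(x-a)^2\wedge1\}\,dG_N-2\eta.$$

This exceeds $\epsilon^2$ for small $\eta$ and large $N$. So the minimum power of a test is at most its rejection probability under $Q$. Comparing $Q$ with the null law at $(\mu_\beta,\theta')$ gives (11). ♢

**Proof of Theorem 1.** Under $H_0$, evaluate (3) at the true parameters. Since $\int|K'|<1$, $S_n$ is at most the Kolmogorov distance between $F_\theta$ and the empirical law of $e_1,\dots,e_n$. That distance exceeds $t$ with probability at most $2e^{-2nt^2}$ [Massart (1990)]. This gives the level.

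Let $U_n$ be the supremum over $(\beta,z)$ of the absolute deviation of the average in (3) from its mean. The kernel $K$ is a difference of two bounded monotone functions, and the translates of a monotone function form a VC class. The dependence on $\beta$ is Lipschitz in the supremum norm. The whole class therefore has polynomial uniform covering numbers, and

$$\mathbb EU_n\le Cn^{-1/2} \tag{12}$$

for every law of $(X,Y)$ [van der Vaart and Wellner (1996), Theorem 2.14.1].

The mean in question is $K*G*F_\theta(z)$, where $G$ is the law of $\mu(X)-\mu_\beta(X)$. Let $(\hat\beta,\hat\theta)$ attain the minimum in (3). Lemma 1 with $M'=M+L\,\mathrm{diam}\,\Omega$ gives

$$S_n+U_n\ge c\{\rho(\mu)^2+|\hat\theta-\theta|\}. \tag{13}$$

If $\epsilon\ge Cn^{-1/4}$ with $C$ large, acceptance therefore forces $U_n-\mathbb EU_n\ge c\epsilon^2/2$. The bounded differences inequality completes the proof. ♢

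**Proof of Theorem 2.** We repeatedly use one fact. If $|\phi(t)|\ge|\phi(\gamma t)|$ for all $t$ and some $\gamma\in(0,1)$, then iteration gives $|\phi|\equiv1$, which is impossible for a density.

*Condition (R1).* Suppose $G*F_\sigma=F_{\sigma'}$ with $\sigma\neq\sigma'$. The fact above excludes $\sigma>\sigma'$. So $\xi$ is $\gamma$-decomposable with $\gamma=\sigma/\sigma'\in[\sigma_0/\sigma_1,1)$. If $G$ has compact support, iteration shows that $\xi$ has the law of $\sum_{k\ge0}\gamma^kZ_k$ with bounded iid $Z_k$. Hence $\xi$ is bounded.

*Condition (R2).* After rescaling, the equation is $vt\phi'(t)=\Psi(t)\phi(t)$. If $v=0$, the characteristic function $e^\Psi$ equals $1$ near zero, and so $\Psi=0$. If $v\ne0$, solving the linear differential equation gives

$$\phi(t)=\phi(\gamma t)\exp\Big\{\frac1v\int_\gamma^1\Psi(ut)\frac{du}{u}\Big\},\qquad0<\gamma<1.$$

Since $\operatorname{Re}\Psi\le0$, the fact above excludes $v<0$. For $v>0$, the last factor is an infinitely divisible characteristic function, so $\xi$ is self-decomposable. A bound on the jumps of $\Psi$ also bounds the jumps of this factor, and those of its limit $\phi$ as $\gamma\to0$. In that case $\xi$ is exceptional.

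These two steps prove (i) and the first statement of (iii).

*The rest of (iii).* Suppose that $\xi$ is $\gamma$-decomposable with $\gamma\ge\sigma_0/\sigma_1$. Then $F_{\sigma_1}=G*F_{\gamma\sigma_1}$, where $G$ is nondegenerate by the fact above. The law $G$ has a finite mean, and has compact support if $\xi$ is bounded. Now apply (11).

*Part (ii).* Let $b>0$ bound the jumps of $\sigma_1\xi$. For small $\tau>0$, choose $\gamma$ so that $F_{\sigma_1}$ is the law of $\gamma\sigma_1\xi+Z$ with $\mathbb EZ=0$ and $\mathbb EZ^2=\tau$. The variable $Z$ is infinitely divisible. Its Lévy measure is dominated by that of $\sigma_1\xi$, so its jumps are bounded by $b$. Hence

$$\log\mathbb Ee^{\lambda Z}\le\tau b^{-2}(e^{|\lambda|b}-1-|\lambda|b).$$

Taking $e^{|\lambda|b}=1/\tau$ gives $\mathbb P(|Z|>y)\le C\tau^{y/b}$ for all $y>0$.

Take $\tau=n^{-\eta}$ and $M>b\max(1,1/\eta)$. Let $Z'$ be $Z$ clipped to $[-M,M]$, with law $G$. The tail bound gives $\mathbb E(Z-Z')^2=o(\tau)$, so $\operatorname{Var}Z'\sim\tau$. As $Z'$ is bounded, $\inf_a\mathbb E[(Z'-a)^2\wedge1]\ge c\tau>n^{-2\eta}$ for large $n$. Moreover,

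$$n\,\mathrm{TV}(G*F_{\gamma\sigma_1},F_{\sigma_1})\le Cn\tau^{M/b}\to0.$$

The claim follows from (11). For normal $\xi$, any $b>0$ may be used. ♢

**Proof of Theorem 3.** Write $s_\Lambda=\int s_x\Lambda(dx)$. The map $x\mapsto s_x$ is continuous into $L^2(f)$. So the set $\{\Pi s_\Lambda\}$ is compact and convex, and the minimum in (5) is attained.

*Bound on all tests.* Let $\Lambda$ be a finitely supported probability measure on $[-M,M]\setminus\{0\}$. Let $\tau=\kappa_1^2n^{-1/2}$ with $\kappa_1>\kappa$. Define

$$G=\tau x^{-2}\Lambda(dx)+\Big(1-\tau\int x^{-2}d\Lambda\Big)\delta_{a_n},$$

where $a_n=O(\tau)$ is chosen to give $G$ mean zero. Then $\int x^2dG\ge\tau$ and, in $L^2(f)$,

$$(G*f)/f=1+\int x^2s_x\,dG=1+\tau s_\Lambda+O(\tau^2).$$

Fix $\beta$ interior to $\Omega$, and apply Lemma 2 with $h=g$. The functions $\mu_\beta+\Delta$ lie in $\mathcal B(\kappa n^{-1/4},M)$ for large $N$. So the minimum power of a test is at most its rejection probability when $Y-\mu_\beta(X)$ is independent of $X$ with density $G*f$.

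Choose $(a,v)$ so that $s_\Lambda-\Pi s_\Lambda$ is the score of the path $\tau\mapsto f_{\theta_0+\tau v}(\cdot-\tau a)$. This path belongs to the local null hypothesis for large $n$, because the model contains an intercept. Both paths are differentiable in quadratic mean. By local asymptotic normality, the log likelihood ratio between them is asymptotically normal with variance $\kappa_1^4\|\Pi s_\Lambda\|^2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\kappa_1^2\|\Pi s_\Lambda\|-z_\alpha)$.

The measures $\Lambda$ used here are weakly dense. Letting $\kappa_1\downarrow\kappa$ gives the bound $\Phi(\kappa^2\mathcal I_M^{1/2}-z_\alpha)$. Since $\mathcal B(\epsilon,M)\subset\mathcal A(c\epsilon,M)$, Theorem 1 now forces $\mathcal I_M>0$.

*An optimal test.* Let $\psi^*$ be the element of $\{\Pi s_\Lambda\}$ of least norm. It has mean zero, and convexity gives $\langle\psi^*,s_x\rangle\ge\mathcal I_M$ for $|x|\le M$.

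The real functions with Fourier transform in $C_c^\infty$ form a dense subspace of $L^2(f)$. Its intersection with any closed subspace of finite codimension is dense in that subspace. Thus, for $0<\lambda<\mathcal I_M^{1/2}$, there is such a function $\psi$, orthogonal to the constants and to all the scores, with $\|\psi\|=1$ and

$$\mathbb E_{\theta_0}\psi(e+x)=x^2\langle\psi,s_x\rangle\ge\lambda x^2,\qquad|x|\le M. \tag{14}$$

In particular $\mathbb E_{\theta_0}\psi'(e)=0$. By Assumption 1, $\theta\mapsto\mathbb E_\theta\psi(e)$ is continuously differentiable, and its gradient vanishes at $\theta_0$.

Let $\tilde\beta$ be the unrestricted least squares estimator, let $\hat\theta$ be as in (13), and put

$$V_n=n^{-1/2}\sum_{i=1}^n\big[\psi\{Y_i-\tilde\beta^Tg(X_i)\}-\mathbb E_{\hat\theta}\psi(e)\big].$$

Fix $\alpha'<\alpha$ and $A$ with $2e^{-2A^2}<\alpha-\alpha'$. Reject if $\sqrt nS_n>A$ or $V_n>z_{\alpha'}$.

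Consider any sequence of null or alternative parameters $(\beta,\Delta,\theta)$. Along subsequences where $\sqrt n\,\mathbb E\Delta^2\to\infty$, (12) and (13) give rejection with probability tending to one. So suppose that $\mathbb E\Delta^2=O(n^{-1/2})$.

Since $\mathbb E\Delta=0$, a Taylor expansion of $K$ gives $S_n\le U_n+C\,\mathbb E\Delta^2$. Hence $\hat\theta-\theta=O_p(n^{-1/2})$ by (13). Also $\tilde\beta-\beta=O_p(n^{-1/2})$ because $\mathbb E[\Delta g]=0$, and $\mathbb E[\psi'(e+\Delta)g]\to0$. Expanding in $\tilde\beta$ and $\hat\theta$ gives

$$V_n=n^{-1/2}\sum_{i=1}^n\big[\psi\{e_i+\Delta(X_i)\}-\mathbb E_\theta\psi(e)\big]+o_p(1).$$

The summands are bounded and their variance tends to $1$. Their mean equals

$$\mathbb E\Big[\Delta^2\int_0^1(1-u)\,\psi''(e+u\Delta)\,du\Big]\ge\{\lambda-o(1)\}\,\mathbb E\Delta^2,$$

by (14) and the weak convergence of $F_\theta$ to $F_{\theta_0}$. By the central limit theorem, the test has level $\alpha$ for large $n$, and its minimum power is at least $\Phi(\kappa^2\lambda-z_{\alpha'})-o(1)$. Let $\lambda\uparrow\mathcal I_M^{1/2}$ and $\alpha'\uparrow\alpha$. ♢

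**Proof of Theorem 4.** Let $d_K$ be the Kolmogorov distance. We claim that, for all laws $G,G'$ on $[-M,M]$ and all $\sigma,\sigma'\in[\sigma_0,\sigma_1]$,

$$d_K(G*F_\sigma,G'*F_{\sigma'})\ge c|\sigma-\sigma'|. \tag{15}$$

Given (15), fit $G*F_\sigma$ to the empirical law of the $Y_i$ by minimizing $d_K$. The inequality of Massart (1990) then gives $\mathbb E(\hat\sigma-\sigma)^2\le C/n$.

Suppose that (15) fails along $(G_j,\sigma_j,G_j',\sigma_j')\to(G,\sigma,G',\sigma')$. Then $G*F_\sigma=G'*F_{\sigma'}$. If $\sigma<\sigma'$, this gives

$$\mathbb P(|\xi|>x)\le\mathbb P\{|\xi|>(\sigma'x-2M)/\sigma\}.$$

Iterating from a large $x$ shows that $\xi$ is bounded, which is excluded. By symmetry, $\sigma=\sigma'$.

Let $u\in C_c^\infty$ vanish on $[-M,M]$, and write $u(x)=\int e^{itx}w(t)\,dt$. Put

$$\psi_j(y)=\int e^{ity}\frac{w(t)}{\phi(\sigma_j't)}\,dt.$$

The functions $tw(t)/\phi(\sigma_j't)$ and their derivatives are bounded in $L^2$. So the $\psi_j$ have uniformly bounded variation. Their integrals under $G_j'*F_{\sigma_j'}$ equal $\int u\,dG_j'=0$. Using also $\int u\,dG_j=0$, we get

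$$\int w(t)\hat G_j(t)\Big\{\frac{\phi(\sigma_jt)}{\phi(\sigma_j't)}-1\Big\}dt=\int\psi_j\,d(G_j*F_{\sigma_j})=o(|\sigma_j-\sigma_j'|).$$

Divide by $\sigma_j-\sigma_j'$. Dominated convergence gives $\int wW=0$, where $W(t)=t\hat G(t)\phi'(\sigma t)/\phi(\sigma t)$ has polynomial growth. As $u$ is arbitrary, $W$ is the Fourier transform of a distribution supported in $[-M,M]$. It therefore extends to an entire function, with $W(0)=0$.

The entire function $\hat G$ is positive on the imaginary axis. Hence $\sigma W(t)/\{t\hat G(t)\}$, the logarithmic derivative of $\phi(\sigma t)$, is analytic near that whole axis. So $\phi$ is analytic near zero and continues analytically along the axis.

An analytic characteristic function is singular at the imaginary boundary points of its strip of convergence [Lukacs (1970), Theorem 7.1.1]. Thus all exponential moments of $\xi$ are finite, a contradiction. ♢

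**Proof of Theorem 5(i).** The regularity conditions follow by dominated convergence. Indeed, $|f_\theta^{(k)}(z-x)|\le Cf_\theta(z)$ for bounded $x$, and the scores grow at most logarithmically.

If $G$ has compact support, then $G*f_\theta(z)\sim c_\nu\sigma^\nu|z|^{-\nu-1}$ as $|z|\to\infty$. This tail determines $\theta$, which gives (R1).

For (R2), Fourier inversion gives, for some $a'\in\mathbb R$,

$$v^T\partial_\theta f_\theta(z)=a'f_\theta'(z)+\int\frac{f_\theta(z-x)-f_\theta(z)+xf_\theta'(z)}{x^2}(1+x^2)\,\Lambda(dx).$$

Since $\Lambda$ has compact support, the right side is $o\{f_\theta(z)\}$ as $|z|\to\infty$. On the left, $\partial_\nu\log f_\theta(z)\sim-\log|z|$ and $\partial_\sigma\log f_\theta(z)\to\nu/\sigma$. So $v=0$, and then $\Psi=0$. ♢

**Proof of Theorem 5(ii).** From here on, $f$ is the density (6), $f_\sigma=f(\cdot/\sigma)/\sigma$, and $\dot f=\partial_\sigma f_\sigma|_{\sigma=1}$. We use Lemmas 4–5 below.

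*Upper bound.* Fix $a>1$, and take $\psi$ and $\bar p\sim a^{-\nu}p_n$ from Lemma 4. All estimates below are uniform in $(\mu,\sigma)$. Put $\delta=1/\log n$.

We have $\mathbb P(|Y|>y)=(2c_\nu/\nu)(\sigma/y)^\nu\{1+O(1/y)\}$. Match the leading term to the empirical frequency at $y=(\log n)^2$, and clip the solution to $[\sigma_0,\sigma_1]$. By Hoeffding's inequality, the result $\tilde\sigma$ satisfies $|\tilde\sigma-\sigma|\le\delta/2$ with probability $1-o(1/n)$.

The function $r\mapsto\int\psi(x+z)f_r(z)\,dz$ has a uniformly bounded second derivative near $r=1$, and $\delta=o(\bar p)$. Apply Lemma 4 with $x=\mu(X)/s$ and $r=\sigma/s$. For $|s-\sigma|\le2\delta$ this gives

$$\mathbb E\psi(Y/s)=\nu\bar p\,\{1+o(1)\}(\sigma/s-1)+o(1/n). \tag{16}$$

Let $\hat\sigma$ be the smallest zero of $s\mapsto\sum_i\psi(Y_i/s)$ in $[\tilde\sigma-\delta,\tilde\sigma+\delta]$, or $\tilde\sigma$ if there is none. By (16) and Hoeffding's inequality, the sum has opposite signs at $\sigma\pm\delta/2$ with probability $1-o(1/n)$. So, outside an event of probability $o(1/n)$, $\hat\sigma$ is a zero within $2\delta$ of $\sigma$.

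Put $\mathbb G(s)=n^{-1/2}\sum_i\{\psi(Y_i/s)-\mathbb E\psi(Y/s)\}$. Outside the same event, (16) yields

$$\nu\bar p\,\{1-o(1)\}\,|\hat\sigma/\sigma-1|\le n^{-1/2}\Big\{|\mathbb G(\sigma)|+\int_{\sigma-2\delta}^{\sigma+2\delta}|\mathbb G'(s)|\,ds\Big\}+o(1/n).$$

By Lemma 4, $\mathbb E\,\mathbb G(\sigma)^2\le\{1+o(1)\}\bar p$. Since $\psi'$ is bounded and $\mathbb EY^2\le C$, the integral has $L^2$ norm $O(\delta)=o(\bar p^{1/2})$. Therefore

$$R_n\le\frac{1+o(1)}{n\nu^2\bar p}=\frac{a^\nu+o(1)}{n\nu^2p_n}.$$

Let $a\downarrow1$.

*Lower bound.* By rescaling, assume that $1$ is interior to $[\sigma_0,\sigma_1]$. Estimators may be taken in $[\sigma_0,\sigma_1]$, so the loss is bounded. By Lemma 2, $R_n$ is at least the minimax risk when the $Y_i$ are iid with density $G*f_\sigma$, for an arbitrary law $G$ on $[-M,M]$.

Take $H$ from Lemma 5, put $\tau=(n\nu^2p_n)^{-1/2}$, and fix $T>0$. For $|t|\le T$, let

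$$G_t=\{1-T\tau|H|(\mathbb R)\}\,\delta_0+T\tau|H|-t\tau H,\qquad q_t=G_t*f_{1+t\tau}.$$

For large $n$, each $G_t$ is a probability law within $O(\tau n^{1/4})$ of $\delta_0$ in total variation. The ratio $f_\sigma(z-x)/f(z)$ and its first two $\sigma$-derivatives are bounded for $|x|\le M$ and $\sigma$ near $1$. Hence, uniformly in $z$ and $t$,

$$\frac{q_t}{f}=1+O(\tau n^{1/4}),\qquad\frac{\partial_tq_t}{f}=\tau\Big\{\frac{\dot f-H*f}{f}+O(\tau n^{1/4})\Big\}.$$

By Lemma 5, the Fisher information of the sample about $t$ is at most $1+o(1)$. Apply the van Trees inequality [Gill and Levit (1995)] with the squared cosine prior on $[-T,T]$, whose information is $\pi^2/T^2$. It gives

$$R_n\ge\frac{\{1-o(1)\}\tau^2}{1+\pi^2/T^2}.$$

Let $T\to\infty$ and use (8). ♢

**Lemma 3.** *There is an even positive function $j$, continuous away from zero, with $j(y)=O(y^{-2})$ as $y\to0$ and $j(y)\sim\nu f(y)$ as $|y|\to\infty$, that has the following property. If $\psi\in L^2(f)$ and $u(x)=\mathbb E\psi(x+\xi)$, then*

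$$\int\psi(x+z)\dot f(z)\,dz=\frac12\int\{u(x+y)+u(x-y)-2u(x)\}\,j(y)\,dy. \tag{17}$$

*Proof.* Let $\lambda=\nu/2$, and let $\mathsf J,\mathsf Y,\mathsf K$ be the usual Bessel functions. The characteristic function $\phi(t)$ is proportional to $|t|^\lambda\mathsf K_\lambda(|t|)$. Thus $\phi'/\phi=-\mathsf K_{\lambda-1}/\mathsf K_\lambda$ on $(0,\infty)$. The identity of Grosswald (1976) states that, for $t>0$,

$$\frac{\mathsf K_{\lambda-1}(t)}{t\,\mathsf K_\lambda(t)}=\int_0^\infty\frac{2w(r)}{r(r^2+t^2)}\,dr,\qquad w(r)=\frac{2}{\pi^2\{\mathsf J_\lambda(r)^2+\mathsf Y_\lambda(r)^2\}}.$$

Put $j(y)=\int_0^\infty e^{-r|y|}w(r)\,dr$. Since $\int(\cos ty-1)e^{-r|y|}dy=-2t^2/\{r(r^2+t^2)\}$, we obtain

$$t\phi'(t)=\phi(t)\int(\cos ty-1)\,j(y)\,dy. \tag{18}$$

Standard Bessel asymptotics give $w(r)\sim r/\pi$ at infinity and $w(r)\sim2^{1-\nu}r^\nu/\Gamma(\nu/2)^2$ at zero. So $j(y)=O(y^{-2})$ at zero. At infinity, the duplication formula gives

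$$j(y)\sim\frac{2^{1-\nu}\Gamma(\nu+1)}{\Gamma(\nu/2)^2}\,|y|^{-\nu-1}=\nu c_\nu|y|^{-\nu-1}.$$

Inverting (18) gives $\dot f(z)=\frac12\int\{f(z+y)+f(z-y)-2f(z)\}j(y)\,dy$. With absolute values inside, this integral is at most $Cf(z)$, because $|f''(z+y)|\le Cf(z)$ for $|y|\le1$ and $f*f\le Cf$. Fubini's theorem gives (17). ♢

**Lemma 4.** *Let $\nu>2$, $a>1$ and $\bar p=\mathbb P(|\xi|>a\ell_n)$. There are functions $\psi=\psi_n$, with $\psi$ and $\psi'$ bounded uniformly in $n$, such that, uniformly for $x$ in bounded sets,*

$$\mathbb E\psi(x+\xi)=o(1/n),\qquad\int\psi(x+z)\dot f(z)\,dz\sim\nu\bar p,\qquad\mathbb E\psi(x+\xi)^2\sim\bar p.$$

*Proof.* Put $A=\log n\,\log\log n$ and $\ell=(2a/\pi)\log A\sim a\ell_n$. On the strip $|\operatorname{Im}z|<a$, define

$$u(z)=\exp\Big\{-A\operatorname{sech}\frac{\pi z}{2a}\Big\}.$$

On each smaller closed strip, the real part and the modulus of $A\operatorname{sech}\{\pi z/(2a)\}$ are both of exact order $\exp\{\pi(\ell-|\operatorname{Re}z|)/(2a)\}$. On such a strip, therefore, $|u|\le1$ and

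$$\big|u(z)-\mathbf 1\{|\operatorname{Re}z|>\ell\}\big|\le C\exp\big(-c\,\big||\operatorname{Re}z|-\ell\big|\big). \tag{19}$$

On compact subsets, $u$ and its derivatives are $O(e^{-cA})=o(1/n)$.

Fix $b\in(1,a)$. Let $D$ be the even function with Fourier transform $1/\{\phi(t)\cosh bt\}$. Put $m=\lceil\nu\rceil-1$, so that $(\nu+1)/2\le m<\nu$. The function $\phi$ is positive and $m$ times continuously differentiable. At infinity, $\phi(t)\sim c|t|^{(\nu-1)/2}e^{-|t|}$ and each $\phi^{(k)}/\phi$ is bounded. So the transform of $D$ and its first $m$ derivatives decay exponentially, and $(1+|x|^m)D\in L^2(\mathbb R)$. By the Cauchy–Schwarz inequality, $D$ is integrable and

$$\int D=1,\qquad\int_{|x|>y}|D|=o(y^{-\nu/2}). \tag{20}$$

Let $\tilde u(x)=\{u(x+ib)+u(x-ib)\}/2$, which is real, and put $\psi=D*\tilde u$. Both $\psi$ and $\psi'$ are uniformly bounded, the latter by Cauchy's estimate for $u'$. By (19) we may shift contours, so the Fourier transform of $1-\tilde u$ is $\cosh bt$ times that of $1-u$. Hence $\mathbb E\psi(x+\xi)=u(x)$, which gives the first assertion.

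In (17), the range $|y|\le1$ and the term $u(x)$ contribute $o(1/n)$. By (19), the remainder is $\{1+o(1)\}\int_{|y|>\ell}j\sim\nu\bar p$. This is the second assertion.

For the third, fix a small $\eta>0$. By (19) and (20), $\psi=o(\ell^{-\nu/2})$ uniformly on $|y|\le(1-\eta)\ell$, and $\psi=1+o(1)$ uniformly on $|y|\ge(1+\eta)\ell$. In between, $\psi$ is bounded, and $x+\xi$ falls there with probability at most $C\eta\bar p$. Let $\eta\downarrow0$. ♢

**Lemma 5.** *There is a signed measure $H=H_n$ on $[-M,M]$ with $H(\mathbb R)=0$ and $|H|(\mathbb R)\le2n^{1/4}$ such that, in $L^2(f)$,*

$$\|(\dot f-H*f)/f\|^2\le\{1+o(1)\}\,\nu^2p_n.$$

*Proof.* Replacing $H$ by $H-H(\mathbb R)\delta_0$ centres the function inside the norm and at most doubles $|H|(\mathbb R)$. So it suffices to bound the distance from $\dot f/f$ to the compact convex set of functions $(H*f)/f$ with $|H|(\mathbb R)\le n^{1/4}$. By duality, this distance equals

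$$\sup_{\|\psi\|\le1}\Big\{\int\psi\dot f-n^{1/4}\max_{|x|\le M}|u(x)|\Big\},\qquad u(x)=\int\psi(y)f(y-x)\,dy.$$

We need only consider $\psi$ with $\max_{|x|\le M}|u(x)|\le Cn^{-1/4}$. The estimates below are uniform in such $\psi$.

Fix $b\in(0,1)$. For $|\operatorname{Im}z|\le b$ we have $|f(y-z)|\le C(1+|z|)^{\nu+1}f(y)$. So $u$ is analytic on this strip. For a suitable $C$ and $m=\lceil\nu+1\rceil$, the function $u_1(z)=u(z)/\{C(z+2i)^m\}$ is bounded by $1$ on the strip and by $n^{-1/4}$ on $[-M,M]$.

Consider the Green potential

$$V(z)=-\int_{-M}^M\log\Big|\tanh\frac{\pi(z-y)}{4b}\Big|\,dy.$$

It is bounded and continuous on the closed strip, positive inside, zero on the two edges, and harmonic off $[-M,M]$. For real $x$, $V(x)\ge c\exp\{-\pi|x|/(2b)\}$. The maximum principle for subharmonic functions bounded above, applied on the slit strip, gives

$$\log|u_1(z)|\le-\frac{\log n}{4\sup V}\,V(z).$$

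Put $\ell=b^2\ell_n$. For real $|x|\le\ell$, it follows that $|u(x)|\le C\ell^m\exp\{-c(\log n)^{1-b}\}$. On the disc $|z|\le b/2$ we get $|u|\le Cn^{-c}$, and hence $|u''|\le Cn^{-c}$ on $[-b/4,b/4]$.

Let $j_\ell(y)=j(y)\mathbf 1\{|y|>\ell\}$. Inserting these bounds in (17) at $x=0$ gives

$$\int\psi\dot f=\int u\,j_\ell+o(p_n)=\int\psi\cdot(f*j_\ell)+o(p_n)\le\Big\{\sup\frac{f*j_\ell}{f}\int j_\ell\Big\}^{1/2}+o(p_n). \tag{21}$$

By Lemma 3, $\int j_\ell\sim\nu\,\mathbb P(|\xi|>\ell)\sim\nu b^{-2\nu}p_n$.

To bound the supremum, fix $\eta\in(0,1)$. If $|y|\ge(1-\eta)|z|$, then $f(y)\le(1-\eta)^{-\nu-1}f(z)$. Otherwise $f(z-y)\le\eta^{-\nu-1}f(z)$. Therefore

$$\sup\frac{f*j_\ell}{f}\le\{\nu+o(1)\}\big\{(1-\eta)^{-\nu-1}+\eta^{-\nu-1}\,\mathbb P(|\xi|>\ell)\big\}.$$

As $\eta$ is arbitrary, the supremum is at most $\nu+o(1)$. The right side of (21) is then at most $\{1+o(1)\}\nu b^{-\nu}p_n^{1/2}$. Letting $b\uparrow1$ completes the proof. ♢
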